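\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Sharp adaptive Laplace deconvolution under unknown long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a Sobolev function from samples of its Laplace convolution, taken on a possibly growing interval and corrupted by long-memory Gaussian errors. The eigenvalue condition under which Benhaddou (2017) obtained the minimax rate excludes all stationary long-memory sequences. We find the rate for a class of covariances that contains both that setting and fractional Gaussian and fractional ARIMA noise. For stationary errors we construct an estimator, adaptive to the smoothness and to the error spectrum, whose maximal risk is asymptotically equal to the minimax risk with known covariance. This holds for every design whose largest gap is of the order of the average gap. We evaluate the exact constant for smooth designs. We also show that equal spacing is asymptotically optimal under short memory, but not under long memory.

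\medskip
\noindent{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

Suppose that we observe
\begin{equation}\label{model}
y_i=q(t_i)+\xi_i,\qquad q(t)=\int_0^t g(t-x)f(x)\,dx,\qquad i=1,\dots,n,
\end{equation}
where $0=t_0\le t_1\le\dots\le t_n=T_n$, the kernel $g$ is known and $\xi\sim N(0,\Sigma)$. The aim is to recover $f$ in $L^2[0,T_n]$. For an even function $s$, let $\Gamma(s)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi}s(\omega)e^{\mathrm i(k-l)\omega}d\omega$, and put $s_a(\omega)=|2\sin(\omega/2)|^{a-1}$. The first assumption below is used for rates, and both are used for exact constants.

\head{Assumption B.1.} There are constants $\alpha\in(0,1]$ and $c_0,c_1,c_2>0$, and numbers $\sigma=\sigma_n$, such that for large $n$
\[
c_1\sigma^2\Gamma(s_\alpha)\preceq\Sigma\preceq c_2\sigma^2\Gamma(s_\alpha),\qquad c_0\le\sigma^2\le n^{\alpha-c_0}.
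\]

\head{Assumption B.2.} $\Sigma=\sigma^2\Gamma(s)$ for a fixed function $s$ with $c_1\le s/s_\alpha\le c_2$. Moreover, for some $\gamma\in(0,1]$, $s(\omega)/s_\alpha(\omega)=1+O(|\log\omega|^{-\gamma})$ as $\omega\downarrow0$.

\medskip
Both hold for fractional Gaussian noise with Hurst index $1-\alpha/2$ and for stationary invertible fractional ARIMA sequences with differencing parameter $(1-\alpha)/2$. Long-range dependence (LRD) corresponds to $\alpha<1$.

Model \eqref{model} with independent errors was analysed by Abramovich et al.\ (2013); see also Vareschi (2015) and Comte et al.\ (2017). Benhaddou (2017) assumed that all eigenvalues of $\Sigma$ are of order $n^{1-\alpha}$. For $f$ of smoothness $m$ and $g$ of order $r$, the main result of that paper is the minimax rate
\begin{equation}\label{old}
\big(T_n^2/n^\alpha\big)^{2m/(2m+2r+1)},
\end{equation}
attained by an estimator that adapts to $m$ but uses $\alpha$ and the noise level. Benhaddou (2018) also treats sub-Gaussian errors. However, the smallest eigenvalue of $\Sigma$ is at most $\operatorname{Var}(\xi_1)$. Hence no fixed stationary sequence satisfies the eigenvalue condition with $\alpha<1$.

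Rates under stationary LRD are known in related models on a fixed interval. See Hall and Hart (1990) and Feng and Beran (2013) for regression, and Wang (1997), Wishart (2013) and Benhaddou (2016) for inverse problems with fractional noise. Caron et al.\ (2021) and Caron Parte et al.\ (2026) obtain risk bounds in regression by selecting piecewise polynomials, in the second paper for general designs, with penalties that depend on the memory parameter. Schmidt-Hieber (2014) reduces equispaced regression with fractional Gaussian noise of known index to a sequence model. In sequence models, exact constants go back to Pinsker (1980), and Cavalier et al.\ (2002) attain them adaptively when the noise variances are known. We know of no exact asymptotics for \eqref{model} under LRD.

This paper strengthens the theorem of Benhaddou (2017) in three ways. First, under B.1 the minimax rate is
\begin{equation}\label{rate}
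\rho_n=\big(\sigma^2T_n^{1+\alpha}/n^\alpha\big)^{2m/(2m+2r+\alpha)},
\end{equation}
and it is attained without knowing $m$, $\alpha$ or $\sigma$. This contains the earlier theorem, and for stationary LRD errors it improves on \eqref{old} by a power of $n$. For bounded $T_n$ and $\sigma$, the exponent is the one familiar from the papers just cited. Second, and this is our main result, under B.2 one estimator attains the minimax risk up to a factor $1+o(1)$, for every design with gaps $O(T_n/n)$. Thus ignorance of the smoothness and of the error spectrum costs nothing, even in the constant. Third, we compute the constant for smooth designs and prove that under LRD an oscillating design has a strictly smaller constant than the equispaced one. Random designs, which shuffle the order of the errors, are known to weaken LRD (Efromovich, 1999; Yang, 2001), whereas our designs keep the time order. Optimal designs for parametric regression under LRD were studied by Dette et al.\ (2009).

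Section 2 completes the assumptions and Section 3 states the lower bounds. The estimators are defined in Section 4 and their risks are given in Section 5. All proofs are in Section 6.

\section{Preliminaries.}

Write $T=T_n$, $\Delta=T/n$ and $d_i=t_i-t_{i-1}$. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes an operator norm or an $L^2$-norm, taken on $[0,T]$ unless the context indicates otherwise. For an integer $m\ge1$, $W^m$ is the Sobolev space on $[0,\infty)$ with squared norm $\int_0^\infty\{f^2+(f^{(m)})^2\}$, and $W^m(A)$ is its ball of radius $A>0$. The space $W^{r,1}$ consists of the functions whose derivatives of orders $0,\dots,r$ are integrable on $[0,\infty)$.

\head{Assumption B.3.} For an integer $r\ge1$, $g\in W^{r,1}$, $g^{(j)}(0)=0$ for $0\le j\le r-2$, and $g^{(r-1)}(0)=B_r\neq0$. The Laplace transform $\tilde g$ has no zero in the closed right half-plane.

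\head{Assumption B.4.} $T\ge1$, $\sigma^2T^{1+\alpha}/n^\alpha\to0$, and $\max_id_i\le\mu\Delta$ for a constant $\mu$.

\medskip
Assumptions B.1, B.3 and B.4 are in force throughout, and $n$ is large. A design is called {\em smooth} if $t_i=T\tau(i/n)$ for a fixed $C^1$ bijection $\tau$ of $[0,1]$ with $\tau'>0$. Put
\[
\beta=2r+\alpha,\qquad \lambda=(\sigma^2T\Delta^\alpha)^{1/(2m+\beta)},\qquad\text{so that }\rho_n=\lambda^{2m}.
\]

Let $Kf=g*f$ and $Xf=(Kf(t_i))_{i\le n}$, so that $y=Xf+\xi$. A {\em linear rule} is a linear map $M:\RR^n\to L^2[0,T]$. We write
\[
v(M)=\tr(M\Sigma M^*),\qquad \varpi(M)=\|M\Sigma M^*\|.
\]
Positive constants $c,C$ may change from line to line. These constants and all $O(\cdot)$ and $o(\cdot)$ bounds are non-random and uniform over $f\in W^m(A)$. An event holds {\em with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

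\section{Minimax lower bounds.}

Our benchmark is
\[
R_n=\inf_{\tilde f}\sup_{f\in W^m(A)}\EE\|\tilde f-f\|^2,
\]
where $\tilde f$ may depend on $m$, $A$ and $\Sigma$. Define
\begin{equation}\label{Psi}
H_n=\frac{\sigma^2}{\pi B_r^2}\sum_{i=1}^nd_i^{1+\alpha},\qquad
\Psi_n=\frac1\beta\big[(2m+\beta)A^2\big]^{\frac{\beta}{2m+\beta}}\Big[\frac{mH_n}{m+\beta}\Big]^{\frac{2m}{2m+\beta}}.
\end{equation}
Then $\Psi_n\asymp\rho_n$. The values of $R_n$ and $\Psi_n$ for the equispaced design $t_i=i\Delta$ are denoted by $R_n^{\rm eq}$ and $\Psi_n^{\rm eq}$.

\begin{theorem}\label{th1}
{\rm(i)} For every design, $R_n\ge c\rho_n$.

{\rm(ii)} Under B.2, $R_n\ge(1+o(1))\Psi_n$ for every smooth design.

{\rm(iii)} Under B.2 with $\alpha=1$, $R_n\ge(1+o(1))\Psi_n^{\rm eq}$ for every design.
\end{theorem}

\section{Estimation algorithm.}

Fix an arbitrary upper bound $\bar m$ for the smoothness. Let $p=\max(\bar m,r)$ and $b=\lfloor n^{1/8}\rfloor$.

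\head{The noise.} For $u\in\{b,b^2\}$, form $\lfloor n/(2u)\rfloor$ consecutive groups of $2u$ observations. In each group take the difference between the means of its two halves, and let $Q(u)$ be the average of the squared differences. Up to a factor, this is the variance of Allan (1966). With $\Lambda(a)=\frac{16}\pi\int_0^\infty x^{a-3}\sin^4(x/2)\,dx$, set
\[
\wh\alpha=\frac{\log\{Q(b)/Q(b^2)\}}{\log b}\ \text{ truncated to }\Big[\frac1n,\frac32\Big],\qquad
\wh\sigma^2=\frac{b^{\wh\alpha}Q(b)}{\Lambda(\wh\alpha)},\qquad
\wh\Sigma=\wh\sigma^2\Gamma(s_{\wh\alpha}),
\]
and $\wh v(M)=\tr(M\wh\Sigma M^*)$.

\head{Pilot estimators.} Divide $\{1,\dots,n\}$ into consecutive blocks with sizes between $b$ and $2b$. For each block $\{i+1,\dots,k\}$, let the step function $Sy$ be equal on $(t_i,t_k]$ to the mean of $y_{i+1},\dots,y_k$. A {\em level} is an integer $j\ge0$ with $N_j:=2^j\lceil T\rceil\le n^{3/4}$. Let $V_j$ be the space of piecewise polynomials of degree less than $p$ on the partition of $[0,T]$ into cells of length $h_j=T/N_j$. Define
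\[
L_jy=\arg\min_{z\in V_j}\|S(y-Xz)\|,\qquad L_{kj}=L_k-L_j,\qquad
w_j=\sigma^2Th_j^{-2r}(N_j/n)^\alpha=\rho_n(\lambda/h_j)^\beta,
\]
and $\wh w_j=\wh\sigma^2Th_j^{-2r}(N_j/n)^{\wh\alpha}$.

\head{Choice of the level.} We use a centred version of the rule of Lepski (1991):
\begin{equation}\label{lepski}
\wh J(\kappa,\delta)=\min\big\{j:\ \|L_{kj}y\|^2\le\kappa\,\wh v(L_{kj})+\delta\,\wh w_k\ \text{ for all levels }k>j\big\}.
\end{equation}
Let $\wh f_\kappa$ be the projection of $L_{\wh J(\kappa,1)}y$ on the ball of radius $n$ in $L^2[0,T]$. This estimator suffices for the rate.

\head{The sharp estimator.} Let $M_{k,\vartheta,a}$ be the linear rule with the smallest maximal risk over $W^k(1)$ when the error covariance is $\vartheta^2\Gamma(s_a)$. It exists and is unique, since the maximal risk is continuous, strictly convex and coercive in $M$. Let
\[
\cM=\big\{M_{k,\vartheta,a}:\ 1\le k\le\bar m,\ n\vartheta\in\{1,\dots,n^2\},\ na\in\{1,\dots,n\}\big\}.
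\]
With $\delta=1/\log\log n$ and $j=\wh J(1,\delta)$, let $\wh M$ minimize over $\cM$ the criterion
\begin{equation}\label{crit}
\|My-L_jy\|^2+2\tr(M\wh\Sigma L_j^*)+\delta\,\wh v(M).
\end{equation}
Finally, $\wh f$ is the projection of $\wh My$ on the ball of radius $n$.

Criterion \eqref{crit} is a form of unbiased risk estimation (Mallows, 1973; Cavalier et al., 2002). That method needs an unbiased estimator of $f$, and none exists here. The small tolerance $\delta$ in \eqref{lepski} supplies a substitute, namely a pilot with squared bias $o(\rho_n)$ and variance $O(\rho_n/\delta)$.

\section{Convergence rates and adaptivity.}

We first describe the pilots. Put $\|z\|_{(j)}=\|z\|+h_j^{-r}\|Kz\|$ and $\bar w_j=\max(w_j,\rho_n)$.

\begin{lemma}\label{lem1}
Each $L_j$ is a well-defined linear rule. For all levels $j$, all $x\in\RR^n$ and all $f\in W^m$,
\begin{gather*}
\|L_jx\|_{(j)}\le Ch_j^{-r}\Delta^{1/2}|x|,\qquad \|L_jXf-f\|_{(j)}\le Ch_j^m\|f^{(m)}\|,\\
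\EE\|L_j\xi\|_{(j)}^2\le Cw_j,\qquad \varpi(L_j)\le Cw_jN_j^{-\alpha}\le n^{-c}\bar w_j.
\end{gather*}
\end{lemma}

The matrix $\wh\Sigma$ ignores the short-range part of the spectrum, so it need not be close to $\Sigma$. It is nevertheless accurate in the traces that we use. Put $\eta=(\log n)^{-\gamma}$.

\begin{lemma}\label{lem2}
The following hold w.o.p., simultaneously for all levels and all linear rules $M$.

{\rm(i)} $\wh w_j\asymp w_j$. For $j<k$, $\wh v(L_{kj})\le Cw_k$ and $v(L_{kj})\le(c_2/c_1)^7\,\wh v(L_{kj})+o(\bar w_k)$.

{\rm(ii)} Under B.2, $\wh v(M)\asymp v(M)$ and $|\tr\{M(\wh\Sigma-\Sigma)L_j^*\}|\le C\eta\{v(M)w_j\}^{1/2}$.
\end{lemma}

For a general design we have no closed formula for $R_n$. The next lemma makes one unnecessary.

\begin{lemma}\label{lem3}
{\rm(i)} The smallest maximal risk of a linear rule over $W^m(A)$ equals $R_n+o(\rho_n)$ and is at most $C\rho_n$.

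{\rm(ii)} Under B.2, if $m\le\bar m$, some $M_1\in\cM$ has maximal risk $R_n+o(\rho_n)$ over $W^m(A)$.
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}\label{th2}
Let B.1, B.3 and B.4 hold, and let $1\le m\le\bar m$ and $A>0$.

{\rm(i)} For every fixed $\kappa\ge(c_2/c_1)^7$,
\[
\sup_{f\in W^m(A)}\EE\|\wh f_\kappa-f\|^2\asymp R_n\asymp\Big[\frac{\sigma^2T_n^{1+\alpha}}{n^\alpha}\Big]^{\frac{2m}{2m+2r+\alpha}}.
\]

{\rm(ii)} If B.2 also holds, the estimator $\wh f$, which depends only on the data, the design, $g$ and $\bar m$, satisfies
\[
\sup_{f\in W^m(A)}\EE\|\wh f-f\|^2=(1+o(1))R_n.
\]
\end{theorem}

The last theorem shows how the constant depends on the design.

\begin{theorem}\label{th3}
Let B.1--B.4 hold.

{\rm(i)} For every smooth design, $R_n=(1+o(1))\Psi_n$.

{\rm(ii)} If $\alpha=1$, then $\liminf R_n/R_n^{\rm eq}\ge1$ for every design.

{\rm(iii)} If $\alpha<1$ and $g\in W^{m+r-1}$, then for every $a\in(0,1/2]$ there are designs with $(1-a)\Delta\le d_i\le(1+a)\Delta$ for all $i$ such that $\limsup R_n/R_n^{\rm eq}<1$.
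\end{theorem}

\begin{remark}{\rm
{\bf(i)} The eigenvalue condition of Benhaddou (2017) with parameter $\alpha'$ is B.1 with $\alpha=1$ and $\sigma^2=n^{1-\alpha'}$. Then \eqref{rate} becomes \eqref{old} with $\alpha'$ in place of $\alpha$. So Theorem \ref{th2}(i) contains both bounds of that paper. It dispenses with knowledge of $\alpha'$ and with the condition $g\in W^{m+r-1}$ imposed there.

\noindent{\bf(ii)} Let $\sigma$ be fixed, $\alpha<1$ and $x=T_n^2/n^\alpha\to0$. The ratio of \eqref{rate} to \eqref{old} is at most $Cx^{c}T_n^{-c}$. Either $T_n\ge n^{\alpha/4}$ or $x\le n^{-\alpha/2}$, so this ratio is polynomially small in $n$. The admissible range of $T_n$ also grows, from $o(n^{\alpha/2})$ to $o(n^{\alpha/(1+\alpha)})$.

\noindent{\bf(iii)} By \eqref{Psi} and Jensen's inequality, equal spacing is best among smooth designs. The gaps in Theorem \ref{th3}(iii) oscillate on a scale proportional to $\lambda$. Viewed as a sequence in $i$, part of the signal is thereby moved to higher frequencies, where LRD noise is weaker. The effect relies on the errors being stationary in $i$.

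\noindent{\bf(iv)} We do not identify the best design for $\alpha<1$. We also make no claim about the cost of computing $\wh f$, which requires a convex program for each member of $\cM$.
}\end{remark}

\section{Proofs.}

We begin with some facts that are used repeatedly.

\head{Scales.} We have $T\le Cn^{1/2}$, $\lambda\to0$ and $(T/\lambda)^{2m+\beta}=T^{2m+2r-1}n^\alpha/\sigma^2$. Hence
\begin{equation}\label{scales}
\Delta\le Cn^{-1/2},\qquad n^c\le T/\lambda\le Cn^{1/2},\qquad \rho_n\ge\lambda^{2m+2r}\ge c\Delta\ge c/n.
\end{equation}

\head{The operator.} Let $\partial$ denote differentiation, let $G$ be convolution with $t^{r-1}e^{-t}/(r-1)!$, and let $Uz=B_rz+\{(1+\partial)^rg\}*z$. The transfer function of $U$ is $(1+\zeta)^r\tilde g(\zeta)$. Thus $K=UG$, and this function has no zero with ${\rm Re}\,\zeta\ge0$. By the half-line Paley--Wiener theorem (Gripenberg et al., 1990, Theorem 2.4.1), the latter property implies that $U^{-1}z=z/B_r+k_1*z$ with $k_1\in L^1[0,\infty)$. This theorem was used for the same purpose by Abramovich et al.\ (2013). Uniformly in $T\le\infty$, and for each $\varepsilon>0$, we obtain
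\begin{gather}
(Kz)^{(r)}=B_rz+g^{(r)}*z,\qquad \max_{j\le r}\|(Kz)^{(j)}\|\le C\|z\|,\qquad \|Gz\|\le C\|Kz\|,\label{V1}\\
\|g^{(r)}*z\|\le\varepsilon\|z\|+C_\varepsilon\|Kz\|.\label{V2}
\end{gather}
For \eqref{V2}, approximate $g^{(r)}$ in $L^1$ by $k\in C_c^\infty(0,\infty)$ and note that $k*z=\{(1+\partial)^rk\}*Gz$.

\head{Toeplitz matrices.} Let $e_\omega=(e^{\mathrm ik\omega})_{k\le n}$. Then
\begin{equation}\label{trace}
\tr\{M\Gamma(s)M'^*\}=\frac1{2\pi}\int_{-\pi}^\pi s(\omega)\langle Me_\omega,M'e_\omega\rangle\,d\omega.
\end{equation}
Let $\Pi$ be an orthogonal projection of rank at most $k\le n$. Splitting the integral at $|\omega|=k/n$ and using $|\Pi e_\omega|^2\le n$ on the inner part gives the first bound in
\begin{equation}\label{rank}
\tr\{\Pi\Gamma(s_\alpha)\}\le Cn(k/n)^\alpha,\qquad \tfrac12I\preceq\Gamma(s_\alpha)\preceq Cn^{1-\alpha}I.
\end{equation}
The others follow from $s_\alpha\ge1/2$ and from the case $k=1$. Next, if $|a-\alpha|\log n\le\varepsilon\le1$, then
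\begin{equation}\label{loew}
\pm\{\Gamma(s_a)-\Gamma(s_\alpha)\}\preceq C(\varepsilon+1/n)\Gamma(s_\alpha).
\end{equation}
Indeed, $s_a/s_\alpha=1+O(\varepsilon)$ for $|\omega|\ge n^{-4/\alpha}$, and the remaining frequencies contribute a matrix of norm $O(1/n)$. For $x\in\RR^n$, extended by zero, we write
\[
|\nabla x|^2=\sum_{i\in\mathbb Z}(x_i-x_{i-1})^2=\frac1{2\pi}\int_{-\pi}^\pi|2\sin(\omega/2)|^2|x^Te_\omega|^2d\omega.
\]

\head{Concentration.} For polynomially many non-random $z$, $M$ and $M'$, w.o.p.
\begin{equation}\label{conc}
|\langle z,M'\xi\rangle|\le\|z\|\varpi(M')^{1/2}\log n,\quad
|\langle M\xi,M'\xi\rangle-\tr(M\Sigma M'^*)|\le\{v(M)\varpi(M')\}^{1/2}\log^2n.
\end{equation}
The first is a Gaussian tail bound. The second is Bernstein's inequality for a weighted sum of independent centred $\chi^2_1$ variables whose squared weights sum to at most $v(M)\varpi(M')$.

\head{Gaussian priors.} Let $\cB(P)$ be the Bayes risk of the prior $N(0,P)$ on the Hilbert space $W^m$. Then
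\begin{equation}\label{prior}
R_n\ge\cB(P)-o(\rho_n)\qquad\text{if }\ \limsup\tr P<A^2\ \text{ and }\ \|P\|\le C/\log^2n.
\end{equation}
Indeed, by Gaussian concentration the prior gives mass at most $e^{-c\log^2n}$ to the complement of $W^m(A)$. Estimators in the definition of $R_n$ may be assumed to satisfy $\|\tilde f\|\le A$. By the Cauchy--Schwarz inequality, this complement then contributes $o(1/n)$ to their integrated risk.

\head{Proof of Theorem \ref{th1}.} We use independent Gaussian priors on many cells, in the spirit of Golubev and Nussbaum (1990). Fix $\ell\ge1$ and finitely many $\chi_l\in C_c^\infty(-1,\ell+1)$ whose $r$-th derivatives are orthonormal in $L^2[0,\ell]$. For $h\asymp\lambda$, place $N=\lfloor T/((\ell+2)h)\rfloor$ disjoint cells $(z_k-h,z_k+(\ell+1)h)$ in $[0,T]$. Put
\[
q_{kl}(t)=B_rh^{r-1/2}\chi_l\Big(\frac{t-z_k}h\Big),\qquad q=\sum_{k,l}\theta_{kl}q_{kl},\qquad f=U^{-1}(1+\partial)^rq,
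\]
where the $\theta_{kl}\sim N(0,p_{kl})$ are independent and $0<p_{kl}\le C\rho_n/N$.

For $j=0,m$ we have $Kf^{(j)}=q^{(j)}$, and $\|q^{(j)}\|\le Ch^r\|q^{(r+j)}\|$ by Poincar\'e's inequality on each cell. So \eqref{V1} and \eqref{V2} give, in $L^2[0,\infty)$ and uniformly in $\theta$,
\[
\|f^{(j)}-q^{(r+j)}/B_r\|\le o(1)\|q^{(r+j)}\|.
\]
Also $\|q^{(r)}\|\le Ch^m\|q^{(r+m)}\|$. The covariance $P$ of $f$ therefore satisfies $\|P\|\le C/N\le n^{-c}$ and
\begin{equation}\label{trP}
\tr P=(1+o(1))h^{-2m}\sum_{k,l}p_{kl}\|\chi_l^{(r+m)}\|^2.
\end{equation}
Moreover, $\EE\|f-q^{(r)}/B_r\|^2=o(\rho_n)$, and the functions $q_{kl}^{(r)}/B_r$ are orthonormal on $\bigcup_k[z_k,z_k+\ell h]$. Revealing all other coordinates can only reduce the Bayes risk for $\theta_{kl}$. Thus, if $\limsup\tr P<A^2$, then \eqref{prior} yields
\begin{equation}\label{low}
R_n\ge\sum_{k,l}\big(p_{kl}^{-1}+I_{kl}\big)^{-1}-o(\rho_n),\qquad I_{kl}=x_{kl}^T\Sigma^{-1}x_{kl},\quad x_{kl}=(q_{kl}(t_i))_{i\le n}.
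\end{equation}

The Cauchy--Schwarz inequality gives $x^T\Gamma(s)^{-1}x\le(2\pi)^{-1}\int|x^Te_\omega|^2/s(\omega)\,d\omega$. By H\"older's inequality,
\begin{equation}\label{info}
x^T\Sigma^{-1}x\le c_1^{-1}\sigma^{-2}|x|^{1+\alpha}|\nabla x|^{1-\alpha}.
\end{equation}
Under B.2 we have $1/s\le(1+\varepsilon')/s_\alpha+C_{\varepsilon'}|2\sin(\omega/2)|^2$ for each $\varepsilon'>0$, so that
\begin{equation}\label{info2}
x^T\Sigma^{-1}x\le\sigma^{-2}\big\{(1+\varepsilon')|x|^{1+\alpha}|\nabla x|^{1-\alpha}+C_{\varepsilon'}|\nabla x|^2\big\}.
\end{equation}
For every design, $|\nabla x_{kl}|^2\le\mu\Delta\|q_{kl}'\|^2\le C\Delta h^{2r-2}=o(\Delta^{-\alpha}h^{\beta-1})$. The last term of \eqref{info2} will therefore be negligible.

(i) Take one function $\chi_1$, $h=\lambda$ and $p_{k1}=c\rho_n/N$, with $c$ so small that $\limsup\tr P<A^2$. At least half of the cells contain at most $2n/N$ design points. For these cells $|x_{k1}|^2\le Ch^{2r}/\Delta$, and \eqref{info} gives $I_{k1}\le C\sigma^{-2}\Delta^{-\alpha}\lambda^{\beta-1}\le CN/\rho_n$. Now apply \eqref{low}.

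(ii) Define $h$ by the first equation below. The second then follows by direct integration:
\begin{equation}\label{hstar}
A^2h^{2m}=H_nh^{-\beta}\int_0^1\omega^{\beta+m-1}(1-\omega^m)\,d\omega,\qquad
\Psi_n=H_nh^{-\beta}\int_0^1\omega^{\beta-1}(1-\omega^m)\,d\omega.
\end{equation}
Fix $\varepsilon\in(0,1)$. Take a window $\chi_0\in C_c^\infty(-1,\ell+1)$ with values in $[0,1]$, equal to $1$ on $[0,\ell]$, whose derivatives are bounded independently of $\ell$. Let the $\chi_l$ be the functions
\[
\sqrt{2/\ell}\,\omega^{-r}\chi_0(x)\cos\omega x,\qquad \sqrt{2/\ell}\,\omega^{-r}\chi_0(x)\sin\omega x,\qquad \omega\in(2\pi/\ell)\mathbb Z\cap[\varepsilon,1),
\]
and let $\omega_l$ be the frequency of $\chi_l$. Then $\|\chi_l^{(j)}\|^2=\omega_l^{2j-2r}(1+O(1/\ell))$ for each $j$.

All gaps that meet cell $k$ equal $\delta_k(1+o(1))$ for some $\delta_k\asymp\Delta$, uniformly in $k$, because $h/T\to0$. Hence $|x_{kl}|^2\sim B_r^2h^{2r}\|\chi_l\|^2/\delta_k$ and $|\nabla x_{kl}|^2\le(1+o(1))B_r^2\delta_kh^{2r-2}\|\chi_l'\|^2$. By \eqref{info2}, for large $\ell$ and then large $n$,
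\begin{equation}\label{Ikl}
I_{kl}\le\frac1{(1-\varepsilon)\nu_{kl}},\qquad \nu_{kl}=\sigma^2B_r^{-2}\delta_k^\alpha(\omega_l/h)^{\beta-1}.
\end{equation}
Choose $p_{kl}=(1-\varepsilon)\nu_{kl}(\omega_l^{-m}-1)$. The summands in \eqref{low} are then at least $(1-\varepsilon)\nu_{kl}(1-\omega_l^m)$. Since $(\ell+2)h\sum_k\delta_k^\alpha\sim\sum_id_i^{1+\alpha}$, for continuous $F$ we have
\[
\lim_{\ell\to\infty}\lim_{n\to\infty}\frac{h^\beta}{H_n}\sum_{k,l}\nu_{kl}F(\omega_l)=\int_\varepsilon^1\omega^{\beta-1}F(\omega)\,d\omega.
\]
With $F=\omega^m(1-\omega^m)$, \eqref{trP} and \eqref{hstar} show that $\limsup\tr P<A^2$ for large $\ell$. With $F=1-\omega^m$, the claim follows from \eqref{low} on letting $\ell\to\infty$ and $\varepsilon\to0$.

(iii) Use the prior just constructed for the equispaced design, so that $\delta_k=\Delta$. Fix a frequency $\omega$. Since $\cos^2+\sin^2=1$, the average of $|x_{kl}|^2$ over the $2N$ pairs $(k,l)$ with $\omega_l=\omega$ is at most
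\[
\frac{nB_r^2h^{2r-1}}{\ell N\omega^{2r}}=(1+2/\ell+o(1))\frac{B_r^2(h/\omega)^{2r}}\Delta.
\]
By \eqref{info2} with $\alpha=1$, the bound \eqref{Ikl} holds for the average of the corresponding $I_{kl}$. The summands of \eqref{low} are convex in $I_{kl}$, so Jensen's inequality lets us finish as in (ii). $\Box$

\head{Proof of Lemma \ref{lem1}.} Write $h=h_j\le1$. For $z\in V_j$, let $\psi$ be $z$ multiplied on each cell by the rescaled polynomial $x^r(1-x)^r$. Equivalence of norms on polynomials and integration by parts give
\[
c\|z\|^2\le\langle z,\psi\rangle=\langle Gz,(1-\partial)^r\psi\rangle\le Ch^{-r}\|Gz\|\|z\|.
\]
By \eqref{V1}, $h^r\|z\|_{(j)}\le C\|Kz\|$ on $V_j$.

For any $z\in L^2$, the inequality $\|u'\|\le C(h^{-1}\|u\|+h^{r-1}\|u^{(r)}\|)$, applied to $u=Kz$ on each cell, gives $\|(Kz)'\|\le Ch^{r-1}\|z\|_{(j)}$. The steps of $S$ have length at most $2\mu b\Delta$, so
\begin{equation}\label{disc}
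\|SXz-Kz\|\le2\mu b\Delta\|(Kz)'\|\le Cn^{-1/8}h^r\|z\|_{(j)}.
\end{equation}
Hence $h^r\|z\|_{(j)}\le C\|SXz\|$ on $V_j$. So $L_j$ is well defined and $L_jX$ is the identity on $V_j$. As $SXL_jx$ is an orthogonal projection of $Sx$,
\begin{equation}\label{stab}
\|L_jx\|_{(j)}\le Ch^{-r}\|Sx\|\le Ch^{-r}(\mu\Delta)^{1/2}|x|.
\end{equation}

Let $z$ be $f$ minus its orthogonal projection on $V_j$, so that $\|z\|\le Ch^m\|f^{(m)}\|$. On each cell, $z$ is orthogonal to polynomials of degree less than $r$. Its $r$-fold primitive $Z$ therefore vanishes at all knots together with $r-1$ derivatives, and $\|Z\|\le h^r\|z\|$. Since $Kz=(KZ)^{(r)}$, we get $\|z\|_{(j)}\le C\|z\|$. The bias bound follows from $L_jXf-f=L_jXz-z$, \eqref{disc} and \eqref{stab}.

We have $L_j=L_j\Pi$ for an orthogonal projection $\Pi$ of rank at most $pN_j$. So \eqref{stab} and \eqref{rank} give $\EE\|L_j\xi\|_{(j)}^2\le Cw_j$ and $\varpi(L_j)\le Ch^{-2r}\Delta\sigma^2n^{1-\alpha}=Cw_jN_j^{-\alpha}$. Finally,
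\[
w_jN_j^{-\alpha}=\rho_n(\lambda/h)^{2r}(\lambda/T)^\alpha\le\bar w_j(\lambda/T)^\alpha,
\]
and \eqref{scales} applies. $\Box$

\head{Proof of Lemma \ref{lem2}.} Write $Q(u)=|D_uy|^2$. The rows of $D_u$ have disjoint supports, and $\|D_u\|^2\le C/n$. Each difference of two means of $q$ is bounded by the integral of $|q'|$ over the time span of its group. Hence $|D_uXf|^2\le Cu^2\Delta/n\le C/n$. Also
\[
\tr\{D_u\Gamma(s)D_u^*\}=\frac1{2\pi u^2}\int_{-\pi}^\pi\frac{16\sin^4(u\omega/2)}{|2\sin(\omega/2)|^2}s(\omega)\,d\omega.
\]
For $s=s_\alpha$ this equals $\Lambda(\alpha)u^{-\alpha}+O(u^{-2})$, because $|2\sin(\omega/2)|^{\alpha-3}=|\omega|^{\alpha-3}+O(|\omega|^{\alpha-1})$. For $s$ as in B.2, splitting at $|\omega|=u^{-1/2}$ shows that it equals $\Lambda(\alpha)u^{-\alpha}(1+O(\eta))$. Furthermore $\varpi(D_u)\le C\sigma^2n^{-\alpha}\le n^{-c}v(D_u)$. By \eqref{conc}, w.o.p.
\[
Q(b^k)=a_k\sigma^2\Lambda(\alpha)b^{-k\alpha},\qquad c_1-o(1)\le a_k\le c_2+o(1),\qquad k=1,2,
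\]
and $a_k=1+O(\eta)$ under B.2. We work on this event. Then $b^{\wh\alpha-\alpha}=a_1/a_2$, and for $z=b^{-x}$,
\begin{equation}\label{ratio}
\frac{\wh\sigma^2z^{\wh\alpha}}{\sigma^2z^\alpha}=\frac{\Lambda(\alpha)}{\Lambda(\wh\alpha)}\,a_1^{2-x}a_2^{x-1}.
\end{equation}

(i) For $1/(2n)\le z\le2$ we have $-o(1)\le x\le8+o(1)$. So \eqref{ratio} lies between $c_1(c_1/c_2)^6-o(1)$ and $C$. Taking $z=N_j/n$ gives $\wh w_j\asymp w_j$. Taking $z=|2\sin(\omega/2)|$ gives
\[
c\,\wh\sigma^2s_{\wh\alpha}\le c_2\sigma^2s_\alpha\le\{(c_2/c_1)^7+o(1)\}\wh\sigma^2s_{\wh\alpha}\qquad\text{for }1/n\le|\omega|\le\pi.
\]
In \eqref{trace} with $M=M'=L_{kj}$, the frequencies $|\omega|<1/n$ contribute at most $C\|L_{kj}\|^2\sigma^2n^{1-\alpha}\le Cw_kN_k^{-\alpha}$ for either spectral density. Together with B.1 and Lemma \ref{lem1}, this proves (i).

(ii) Now $\wh\sigma^2/\sigma^2=1+O(\eta)$ and $|\wh\alpha-\alpha|\log n=O(\eta)$. Put $\Sigma_0=\sigma^2\Gamma(s_\alpha)$. By \eqref{loew}, $\pm(\wh\Sigma-\Sigma_0)\preceq C\eta\Sigma_0$. This gives $\wh v\asymp v$, and the required bound with $\wh\Sigma-\Sigma_0$ in place of $\wh\Sigma-\Sigma$.

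For $\Sigma-\Sigma_0$, use \eqref{trace} and the Cauchy--Schwarz inequality on either side of $\omega_0=b^{-1/4}$. For $|\omega|\le\omega_0$ we have $|s-s_\alpha|\le C\eta s_\alpha$, which suffices. Every $x$ in the range of $L_j^*$ is constant on the blocks, so $|\nabla x|^2\le4|x|^2/b$. Since $\omega_0\ge N_j/n$,
\[
\sigma^2\int_{|\omega|>\omega_0}s_\alpha\|L_je_\omega\|^2d\omega
\le C\sigma^2\Big(\frac{N_j}n\Big)^{\alpha-1}\frac{\tr(L_jL_j^*)}{b\,\omega_0^2}\le Cb^{-1/2}w_j,
\]
where we used $\tr(L_jL_j^*)\le CN_jh_j^{-2r}\Delta$. These frequencies thus contribute at most $Cb^{-1/4}\{v(M)w_j\}^{1/2}$. $\Box$

\head{Proof of Lemma \ref{lem3}.} (i) Let $M^\circ$ be the best linear rule and $R^\circ$ its maximal risk. Lemma \ref{lem1} with $h_j\asymp\lambda$ gives $R_n\le R^\circ\le C\rho_n$.

We use the duality between linear rules and Gaussian priors (Pinsker, 1980; Juditsky and Nemirovski, 2018). Let $\iota:W^m\to L^2[0,T]$ be the restriction map, which is compact. For $P\succeq0$ with $\tr P\le A^2$, put
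\[
\Phi(M,P)=\tr\{(MX-\iota)P(MX-\iota)^*\}+v(M).
\]
Then $\max_P\Phi(M,P)$ is the maximal risk of $M$, and $\min_M\Phi(M,P)=\cB(P)$. The set of such $P$ is convex and weak$^*$ compact. The function $\Phi$ is affine and weak$^*$ continuous in $P$, and convex and continuous in $M$. By the minimax theorem of Sion (1958), there is a $P$ with $\cB(P)=R^\circ$, and $M^\circ y$ is the posterior mean for this $P$.

Let $C_P$ be the posterior covariance of $\iota f$. It is dominated by the error covariance of any other linear rule. So Lemma \ref{lem1} gives $\|C_P\|\le Ch_j^{2m}+n^{-c}\bar w_j$ for every level $j$. Choosing $h_j\asymp\lambda n^{-c'}$ with $c'$ small, and noting that $M^\circ\Sigma M^{\circ*}\preceq C_P$, we get
\begin{equation}\label{op}
\varpi(M^\circ)\le\|C_P\|\le n^{-c}\rho_n.
\end{equation}
Obtain $P'$ from $P$ by replacing its $k=\lceil\log^2n\rceil$ largest eigenvalues by zero. Then $\|P'\|\le A^2/k$. The operator $C_{P'}$ is the covariance of $\iota f$ given $y$ and the $k$ removed coordinates. Therefore $C_P-C_{P'}$ has rank at most $k$ and lies between $0$ and $C_P$. It follows that $\cB(P')\ge R^\circ-kn^{-c}\rho_n$. The definition of $\Phi$ gives $\cB((1-\varepsilon)P')\ge(1-\varepsilon)\cB(P')$. Apply \eqref{prior} to $(1-\varepsilon)P'$ and let $\varepsilon\to0$.

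(ii) Choose grid values $\vartheta$ and $a$ within $1/n$ of $\sigma/A$ and $\alpha$. Then $M_1=M_{m,\vartheta,a}$ is the best linear rule over $W^m(A)$ for the covariance $\Sigma_1=A^2\vartheta^2\Gamma(s_a)$. By \eqref{loew}, $\pm(\Sigma_1-\Sigma_0)\preceq o(1)\Sigma_0$, where again $\Sigma_0=\sigma^2\Gamma(s_\alpha)$.

Let $(M,\Gamma(s'))$ be either $(M^\circ,\Sigma)$ or $(M_1,\Sigma_1)$. Both covariances satisfy B.1, so \eqref{op} and \eqref{rank} give $\sigma^2\|M\|^2\le Cn^{-c}\rho_n$. We show that optimality forces $M$ to ignore high frequencies. Let $u=\lfloor n^{c'}\rfloor$ with $c'$ small, and let $(Fx)_i=u^{-1}\sum_{l=0}^{u-1}x_{i-l}$, where $x_i=0$ for $i\le0$. Since $q(0)=0$ and $\sum_i(q(t_i)-q(t_{i-1}))^2\le\mu\Delta\|q'\|^2$, we have $|FXf-Xf|\le Cu$. So the biases of $M$ and $MF$ differ by $o(\rho_n^{1/2})$ in norm.

Extend noise $\xi'$ with covariance $\Gamma(s')$ to a stationary sequence. Then $F\xi'$ differs from the two-sided extension's moving average only in the first $u-1$ coordinates, by a vector $\zeta$ with $\EE|\zeta|^2\le Cu\sigma^2$. Thus $\EE\|M\zeta\|^2=o(\rho_n)$. That moving average has covariance $\Gamma(\varphi s')$, where $\varphi(\omega)=\sin^2(u\omega/2)/(u\sin(\omega/2))^2\le1$. The maximal risk of $MF$ is not smaller than that of $M$, so
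\[
\int_{-\pi}^\pi(1-\varphi)s'\|Me_\omega\|^2d\omega=o(\rho_n).
\]
For $|\omega|\ge2\pi/u$ we have $\varphi\le1/4$ and $s'\ge c\sigma^2s_\alpha$. For the other $\omega$, $s/s_\alpha\to1$ uniformly. By \eqref{trace}, the variances of $M$ under $\Sigma$, $\Sigma_0$ and $\Sigma_1$ therefore agree up to $o(\rho_n)$. This holds for both $M^\circ$ and $M_1$. As $M_1$ is at least as good as $M^\circ$ under $\Sigma_1$, its maximal risk under $\Sigma$ is at most $R^\circ+o(\rho_n)$. $\Box$

\head{Proof of Theorem \ref{th2}.} In part (i) put $\delta=1$. In part (ii) put $\kappa=1$ and $\delta=1/\log\log n$. Write $\wh J=\wh J(\kappa,\delta)$ and $f_j=L_jXf$. We work on the event of Lemma \ref{lem2} and of \eqref{conc}, the latter for all the polynomially many rules and vectors used below. Its complement contributes $o(\rho_n)$ to the risk, because the loss is at most $4n^2$. For $n\ge A$ the final projection does not increase the loss.

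By Lemma \ref{lem1} and \eqref{conc}, for $j<k$,
\begin{equation}\label{exp}
\|L_{kj}y\|^2=\|f_k-f_j\|^2+v(L_{kj})+O(n^{-c})\big(\|f_k-f_j\|^2+\bar w_k\big).
\end{equation}
In part (ii), Lemma \ref{lem2} gives $|\wh v(L_{kj})-v(L_{kj})|\le C\eta w_k=o(\delta w_k)$. So in both parts $v(L_{kj})\le\kappa\wh v(L_{kj})+o(\delta\bar w_k)$.

For a constant $C_0\ge1$, let $J$ be the first level with $C_0h_J^{2m}\le\delta w_J$. By \eqref{scales} it exists and is positive, and
\[
\rho_n\le w_J\le C\rho_n/\delta,\qquad \delta w_J\asymp h_J^{2m}\asymp\delta^{2m/(2m+\beta)}\rho_n.
\]
For $k>J$ we have $\|f_k-f_J\|^2\le C'h_J^{2m}\le(C'/C_0)\delta w_k$, with $C'$ independent of $C_0$. For large $C_0$, \eqref{exp} and $\wh w_k\asymp w_k$ show that $J$ passes the test in \eqref{lepski}. Hence $\wh J\le J$.

(i) By \eqref{lepski} and Lemma \ref{lem2}, $\|L_{\wh J}y-L_Jy\|^2\le Cw_J\le C\rho_n$. Also $\EE\|L_Jy-f\|^2\le C\rho_n$ by Lemma \ref{lem1}. The lower bound is Theorem \ref{th1}(i).

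(ii) Put $j=\wh J$. From \eqref{lepski} and \eqref{exp} with $k=J$ we get $\|f_j-f_J\|^2\le C\delta w_J$. Therefore
\begin{equation}\label{bias}
\|f_j-f\|^2=o(\rho_n).
\end{equation}
Let $\mathcal L(M)=\|My-f_j\|^2$. The criterion \eqref{crit} equals $\|L_j\xi\|^2+\mathcal L(M)+\delta\wh v(M)-2Z(M)$, where
\[
Z(M)=\langle MXf-f_j,L_j\xi\rangle+\langle M\xi,L_j\xi\rangle-\tr(M\wh\Sigma L_j^*).
\]
By \eqref{conc} with $M'=M$, $\|MXf-f_j\|\le\mathcal L(M)^{1/2}+2v(M)^{1/2}\log n$. Also $\varpi(L_j)\le n^{-c}w_J$. So \eqref{conc} and Lemma \ref{lem2}(ii) give, for all $M\in\cM$,
\[
2|Z(M)|\le C\eta w_J^{1/2}\big\{\mathcal L(M)^{1/2}+v(M)^{1/2}\big\}\le\delta^2\{\mathcal L(M)+v(M)\}+C\eta^2\delta^{-3}\rho_n.
\]
Here $\eta^2\delta^{-3}\to0$ and $\delta^2v(M)\le\delta\wh v(M)$. Comparing the criterion at $\wh M$ and at the rule $M_1$ of Lemma \ref{lem3}, we obtain
\[
(1-\delta^2)\mathcal L(\wh M)\le(1+\delta^2)\mathcal L(M_1)+C\delta v(M_1)+o(\rho_n).
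\]
Since $v(M_1)\le C\rho_n$, \eqref{bias} yields $\|\wh My-f\|^2\le(1+o(1))\|M_1y-f\|^2+o(\rho_n)$. Take expectations and apply Lemma \ref{lem3}(ii) and Theorem \ref{th1}(i). $\Box$

\head{Proof of Theorem \ref{th3}.} Part (ii) follows from part (i) and Theorem \ref{th1}(iii). In parts (i) and (iii) only upper bounds remain to be proved, and the estimators may use all parameters. Let $h$ be given by \eqref{hstar}. In part (iii), $h$ and $H_n$ are those of the equispaced design. With $V=\int_0^1\omega^{\beta-1}(1-\omega^m)^2d\omega$, the sum $A^2h^{2m}+H_nh^{-\beta}V$ equals $\Psi_n$ in part (i) and $\Psi_n^{\rm eq}$ in part (iii).

\smallskip
{\em The kernel.} Let $\cF\phi(\omega)=\int\phi(x)e^{-\mathrm i\omega x}dx$, $\phi_h=h^{-1}\phi(\cdot/h)$, and
\[
\Theta(\phi)=\sup_{\omega\ne0}|1-\cF\phi(\omega)|/|\omega|^m,\qquad \cN(\Omega)=\int_0^\infty\omega^{\alpha-1}|\cF\Omega(\omega)|^2d\omega.
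\]
Given $\varepsilon>0$, choose an even $\phi_0$ such that $\cF\phi_0\in C_c^\infty(-2,2)$ equals $1$ near $0$, lies between $(1-|\omega|^m)_+$ and $1$, and gives $\cN(\phi_0^{(r)})\le V+\varepsilon$. Then $\Theta(\phi_0)\le1$. By truncating and correcting finitely many moments, we can approximate $\phi_0$ in the Schwartz topology by functions $\phi\in C_c^\infty$ with the same moments of orders $0,\dots,m-1$. Both $\Theta$ and $\cN$ are continuous under such approximation. Let $\phi$ be a close approximation, supported in $[-C_\phi,C_\phi]$, and let $\mathcal I=[(C_\phi+2)h,\,T-(C_\phi+2)h]$.

\smallskip
{\em Reduction.} Suppose that on $\mathcal I$ we have a statistic $\wh u=\phi_h*q^{(r)}+Z+Z'$, where $Z$ is a linear function of $\xi$. Let $\tilde f=L_jy$ with $h_j\asymp\lambda$. On $\mathcal I$, estimate $f$ by $(\wh u-\phi_h*g^{(r)}*\tilde f)/B_r$. By \eqref{V1} the error is
\[
(\phi_h*f-f)+B_r^{-1}\big\{Z+Z'+\phi_h*g^{(r)}*(f-\tilde f)\big\}.
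\]
By Taylor's formula, the first term is the convolution of $f^{(m)}$ with a kernel supported in $[-C_\phi h,C_\phi h]$. By Plancherel's theorem its norm is at most $Ah^m\Theta(\phi)$. The term containing $\tilde f$ has mean squared norm $o(\rho_n)$, by \eqref{V2} and Lemma \ref{lem1}.

Outside $\mathcal I$, use $L_ky$ with $h_k\asymp\lambda/\log n$. Its squared bias is $o(\rho_n)$. Restricted to this set, $L_k$ has rank $O(\log n)$, so its variance there is at most $C\varpi(L_k)\log n=o(\rho_n)$. Hence, with norms taken on $\mathcal I$,
\begin{equation}\label{up}
R_n^{1/2}\le\big\{A^2h^{2m}\Theta(\phi)^2+B_r^{-2}\EE\|Z\|^2\big\}^{1/2}+|B_r|^{-1}\sup_f\big(\EE\|Z'\|^2\big)^{1/2}+o(\rho_n^{1/2}).
\end{equation}

\smallskip
{\em A variance formula.} Let $\Omega$ range over a bounded subset of $C_c^\infty(\RR)$ and let $\nu\to\infty$. Suppose that $x\in\RR^n$, extended by zero, is supported on $|i-i_0|\le C\nu$, and that $\nu x_i=\Omega((i_0-i)/\nu)+o(1)$ uniformly in $i\in\mathbb Z$. Then, uniformly,
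\begin{equation}\label{var}
x^T\Sigma x=\pi^{-1}\sigma^2\nu^{-\alpha}\{\cN(\Omega)+o(1)\}.
\end{equation}
Indeed, the remainders in $x$ form a vector of squared length $o(1/\nu)$. By \eqref{rank} with $O(\nu)$ in place of $n$, it contributes variance $o(\sigma^2\nu^{-\alpha})$. Without the remainders, Poisson summation gives $|x^Te_\omega|=|\cF\Omega(\nu\omega)|+O(\nu^{-2})$ on $[-\pi,\pi]$. Now substitute $\omega'=\nu\omega$ in \eqref{trace} and use B.2.

\smallskip
{\em Part} (i). Let $Y=y_i$ on $(t_{i-1},t_i]$ and $\wh u=\phi_h^{(r)}*Y$. The discretization error satisfies $\|Z'\|\le Ch^{-r}\Delta=o(\rho_n^{1/2})$ by \eqref{scales}. Let $d(t)$ be the length of the gap containing $t$. Formula \eqref{var} applies to $h^rZ(t)$ with $\nu=h/d(t)$ and $\Omega=\phi^{(r)}$. Since $\int_0^Td(t)^\alpha dt=\sum_id_i^{1+\alpha}$,
\[
B_r^{-2}\EE\|Z\|^2\le H_nh^{-\beta}\{\cN(\phi^{(r)})+o(1)\}.
\]
Insert this in \eqref{up}, and let $n\to\infty$, $\phi\to\phi_0$ and $\varepsilon\to0$ in this order.

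\smallskip
{\em Part} (iii). Fix a small $\theta>0$, and put $\varsigma=\theta^{(3+\alpha)/2}$ and $\varepsilon=\theta^2$. Constants $c,C$ below do not depend on $\theta$ or $\phi$. Choose $\ell\sim\theta h$ such that $T/(\pi\ell)$ is an integer, and take
\[
t_i=\tau(i\Delta),\qquad \tau(x)=x+a\ell\,{\sf s}(x),\qquad {\sf s}(x)=\sin(x/\ell).
\]
Then $t_n=T$ and the gaps are as required. Let $Y=y_i$ on $((i-1)\Delta,i\Delta]$, so that $\|\EE Y-q\circ\tau\|\le C\Delta$. On $\mathcal I$ define
\[
\mathcal Az=(1-\varsigma)\,\phi_h^{(r)}*z+\frac{2\varsigma}{a\ell}\,\phi_h^{(r-1)}*({\sf s}z),\qquad
\mathcal Ez=\mathcal A(z\circ\tau)-\phi_h^{(r)}*z.
\]
With $[z]=\sum_{k=0}^2h^k\|z^{(k)}\|_{L^2[h,T-h]}$, we claim that
\begin{equation}\label{E}
\|\mathcal Ez\|\le C\theta^2h^{-r}[z].
\end{equation}
Taylor's formula gives $z\circ\tau=z+a\ell\,{\sf s}z'+z_2$, where $|z_2(x)|\le\ell\int_{x-\ell}^{x+\ell}|z''|$. So $z_2$ has norm at most $C\theta^2[z]$ on $[2h,T-2h]$. Write $2{\sf s}^2=1-{\sf c}$ with ${\sf c}(x)=\cos(2x/\ell)$. Since $\phi_h^{(r-1)}*z'=\phi_h^{(r)}*z$,
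\[
\mathcal Ez=(1-\varsigma)\phi_h^{(r)}*(a\ell\,{\sf s}z'+z_2)+\frac{2\varsigma}{a\ell}\phi_h^{(r-1)}*({\sf s}z+{\sf s}z_2)-\varsigma\,\phi_h^{(r-1)}*({\sf c}z').
\]
For $\phi$ close to $\phi_0$, convolution with $\phi_h^{(k)}$ has $L^2$ operator norm at most $Ch^{-k}$ for $k\le r+1$. Integrate the trigonometric factor by parts, twice in the term with ${\sf s}z$ and once in the terms with ${\sf s}z'$ and ${\sf c}z'$. Each integration gains a factor $C\theta$. Thus $\|\mathcal Ez\|\le C(\theta^2+\varsigma\theta)h^{-r}[z]$, and \eqref{E} follows because $\varsigma\le\theta$.

The assumption on $g$ gives $\|q^{(m+r)}\|\le C$, since
\[
q^{(m+r)}=B_rf^{(m)}+g^{(r)}*f^{(m)}+\sum_{k<m}f^{(k)}(0)g^{(m+r-1-k)}.
\]
Fix $\psi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,m+r-1$, and put $\tilde q=\psi_h*K\tilde f$. As $m+r\ge2$, we have $[\tilde q-q]\le C\|K(\tilde f-f)\|+Ch^{m+r}$. The constants of Lemma \ref{lem1} depend on the design only through $\mu$, so $\EE[\tilde q-q]^2\le Ch^{2r}\rho_n$.

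Take $\wh u=\mathcal AY-\mathcal E\tilde q$ and $Z=\mathcal A(Y-\EE Y)$. Then $Z'=\mathcal E(q-\tilde q)+\mathcal A(\EE Y-q\circ\tau)$. By \eqref{E} and \eqref{scales},
\[
\big(\EE\|Z'\|^2\big)^{1/2}\le(C\theta^2+o(1))\rho_n^{1/2}.
\]
Formula \eqref{var} applies to $h^rZ(t)$ with $\nu=h/\Delta$ and
\[
\Omega_t(x)=(1-\varsigma)\phi^{(r)}(x)+\frac{2\varsigma h}{a\ell}\phi^{(r-1)}(x)\sin\frac{t-hx}\ell.
\]
For $\phi=\phi_0$, the Fourier transform of the first term is supported in $[-2,2]$. That of the second is supported within distance $2$ of $\pm h/\ell\sim\pm1/\theta$ and is bounded by $C\varsigma/\theta$. These supports are disjoint, so
\[
\cN(\Omega_t)\le(1-\varsigma)^2(V+\theta^2)+C\varsigma^2\theta^{-1-\alpha}\le(1-\varsigma)V+C\theta^2.
\]
For fixed $\theta$, choose $\phi$ so close to $\phi_0$ that the last bound persists, uniformly in $t$ and large $n$, and that $\Theta(\phi)\le1+\theta^2$. Then \eqref{up} gives
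\[
R_n\le\Psi_n^{\rm eq}-\big(c\,\theta^{(3+\alpha)/2}-C\theta^2-o(1)\big)\rho_n.
\]
Since $\alpha<1$, we have $(3+\alpha)/2<2$. So $c\,\theta^{(3+\alpha)/2}>C\theta^2$ for a small fixed $\theta$, which proves (iii). $\Box$

\begin{thebibliography}{99}

\bibitem{apr} Abramovich, F., Pensky, M., Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. {\it Electron. J. Stat.} {\bf 7}, 1094--1128.

\bibitem{allan} Allan, D.W. (1966). Statistics of atomic frequency standards. {\it Proc. IEEE} {\bf 54}, 221--230.

\bibitem{b16} Benhaddou, R. (2016). Deconvolution model with fractional Gaussian noise: a minimax study. {\it Statist. Probab. Lett.} {\bf 117}, 201--208.

\bibitem{b17} Benhaddou, R. (2017). Laplace deconvolution in the presence of indirect long-memory data. arXiv:1706.08648.

\bibitem{b18} Benhaddou, R. (2018). Laplace deconvolution with dependent errors: a minimax study. {\it J. Nonparametr. Stat.} {\bf 30}, 1032--1048.

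\bibitem{cdm21} Caron, E., Dedecker, J., Michel, B. (2021). Gaussian linear model selection in a dependent context. {\it Electron. J. Stat.} {\bf 15}, 4823--4867.

\bibitem{cdm26} Caron Parte, E., Dedecker, J., Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

\bibitem{cgpt} Cavalier, L., Golubev, G.K., Picard, D., Tsybakov, A.B. (2002). Oracle inequalities for inverse problems. {\it Ann. Statist.} {\bf 30}, 843--874.

\bibitem{ccpr} Comte, F., Cuenod, C.-A., Pensky, M., Rozenholc, Y. (2017). Laplace deconvolution on the basis of time domain data and its application to dynamic contrast-enhanced imaging. {\it J. R. Stat. Soc. Ser. B} {\bf 79}, 69--94.

\bibitem{dlpz} Dette, H., Leonenko, N., Pepelyshev, A., Zhigljavsky, A. (2009). Asymptotic optimal designs under long-range dependence error structure. {\it Bernoulli} {\bf 15}, 1036--1056.

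\bibitem{efr} Efromovich, S. (1999). How to overcome the curse of long-memory errors. {\it IEEE Trans. Inform. Theory} {\bf 45}, 1735--1741.

\bibitem{fb} Feng, Y., Beran, J. (2013). Optimal convergence rates in non-parametric regression with fractional time series errors. {\it J. Time Series Anal.} {\bf 34}, 30--39.

\bibitem{gn} Golubev, G.K., Nussbaum, M. (1990). A risk bound in Sobolev class regression. {\it Ann. Statist.} {\bf 18}, 758--778.

\bibitem{gls} Gripenberg, G., Londen, S.-O., Staffans, O. (1990). {\it Volterra Integral and Functional Equations}. Cambridge University Press.

\bibitem{hh} Hall, P., Hart, J.D. (1990). Nonparametric regression with long-range dependence. {\it Stochastic Process. Appl.} {\bf 36}, 339--351.

\bibitem{jn} Juditsky, A., Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. {\it Ann. Statist.} {\bf 46}, 1603--1629.

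\bibitem{lep} Lepski, O.V. (1991). Asymptotically minimax adaptive estimation I: Upper bounds. Optimally adaptive estimates. {\it Theory Probab. Appl.} {\bf 36}, 682--697.

\bibitem{mal} Mallows, C.L. (1973). Some comments on $C_p$. {\it Technometrics} {\bf 15}, 661--675.

\bibitem{pin} Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Probl. Inf. Transm.} {\bf 16}, 120--133.

\bibitem{sh} Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. {\it Ann. Statist.} {\bf 42}, 2557--2585.

\bibitem{sion} Sion, M. (1958). On general minimax theorems. {\it Pacific J. Math.} {\bf 8}, 171--176.

\bibitem{var} Vareschi, T. (2015). Noisy Laplace deconvolution with error in the operator. {\it J. Statist. Plann. Inference} {\bf 157--158}, 16--35.

\bibitem{wang} Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. {\it J. Statist. Plann. Inference} {\bf 64}, 45--55.

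\bibitem{wis} Wishart, J.R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. {\it J. Statist. Plann. Inference} {\bf 143}, 867--881.

\bibitem{yang} Yang, Y. (2001). Nonparametric regression with dependent errors. {\it Bernoulli} {\bf 7}, 633--655.

\end{thebibliography}
\end{document}
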